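# A Short Proof of the Ye–Zhang Bounds for Dense-$n/2$-Subgraph and the Complement of Min-Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Zhang gave randomized algorithms with ratios 0.586 for DENSE-$n/2$-SUBGRAPH and 0.602 for the complement of MIN-BISECTION, on graphs with non-negative edge weights and a sufficiently large even number $n$ of nodes. We give a short proof of both results by rounding the same semidefinite relaxations in a different way. Under the same assumptions, our ratios in expectation are 0.589 and 0.694. For the complement of MIN-BISECTION, we subtract from a random sign vector its mean. The bound for DENSE-$n/2$-SUBGRAPH then follows from the non-negativity of a $3\times3$ determinant. The analysis treats one edge at a time, and every constant can be checked by hand.

**Key words:** Dense-$k$-subgraph; Min-bisection; Randomized rounding; Semidefinite programming

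## 1. Introduction

Let $G$ be an undirected graph on $V=\{1,\dots,n\}$, with $n$ even and edge weights $w_{ij}=w_{ji}\ge0$. A missing edge has weight zero. For $S\subset V$, let $w(S)$ be the total weight of the edges with both ends in $S$. The DENSE-$n/2$-SUBGRAPH problem asks for a set of $n/2$ nodes that maximizes $w(S)$. If $S$ is encoded by a sign vector $x$, and $e$ is the all-ones vector, the problem reads

$$
\text{(DSP)}\qquad
\begin{array}{ll}
\text{Maximize} & \dfrac14\displaystyle\sum_{i<j}w_{ij}(1+x_i)(1+x_j)\\
\text{subject to} & e^Tx=0,\quad x\in\{-1,1\}^n .
\end{array}
$$

The complement of MIN-BISECTION has the same feasible sets and the objective $w(S)+w(V\setminus S)$:

$$
\text{(CGBP)}\qquad
\begin{array}{ll}
\text{Maximize} & \dfrac12\displaystyle\sum_{i<j}w_{ij}(1+x_ix_j)\\
\text{subject to} & e^Tx=0,\quad x\in\{-1,1\}^n .
\end{array}
$$

Ye and Zhang (2003) used semidefinite programming (SDP) to approximate (DSP) within 0.586 and (CGBP) within 0.602, for sufficiently large $n$. Their algorithms apply the hyperplane rounding of Goemans and Williamson (1995) to a mixture of the SDP solution and the identity matrix, a device found in Nesterov (1998), Zwick (1999) and Ye (2001). The size of the resulting block is then corrected greedily. Following Frieze and Jerrum (1997), the analysis studies a weighted sum of the objective and measures of balance. It also needs a constrained minimization of a sum of three arcsines, and numerical evaluation of the constants.

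Larger ratios are now known. Halperin and Zwick (2002) reached 0.6221 for (DSP) and 0.6436 for (CGBP) with triangle inequalities and further numerical optimization, and Jäger and Srivastav (2005) refined their method. Raghavendra and Tan (2012) introduced a much stronger approach to cardinality constraints, which conditions a solution of the Lasserre hierarchy and uses a computer-assisted analysis of the rounding. It was developed by Austrin et al. (2016) and applied to the present problems by Wu et al. (2015).

Our aim is a simple proof, and we claim no record ratio. Using the relaxations of Ye and Zhang, we obtain for sufficiently large $n$ the expected ratios

$$
\frac{25}{36}-\frac{12}{\sqrt n}\quad\text{for (CGBP)},\qquad
\frac{5}{6\sqrt2}-\frac{12}{\sqrt n}\quad\text{for (DSP)}.
$$

These tend to $0.6944\ldots$ and $0.5892\ldots$.

Two observations shorten the argument. First, a sign vector becomes an exactly balanced fractional vector when we subtract its mean and rescale. With a suitable acceptance probability, the cost of this step can be bounded edge by edge. This replaces the weighted sum, its multipliers, and the case analysis on the size of the block. Second, (DSP) needs no Gaussian analysis of its own. It suffices to toss a fair coin between the vector built for (CGBP) and one row of the SDP solution. This replaces the three-variable minimization.

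Apart from the polynomial solvability of SDP, we quote only the classical sign identity (see Goemans and Williamson, 1995). If $u,v$ are jointly normal with mean 0, variance 1 and correlation $r$, then

$$
\mathrm E[\operatorname{sign}(u)\operatorname{sign}(v)]=\frac2\pi\arcsin r. \tag{1}
$$

Throughout, "sufficiently large" means larger than an absolute constant.

## 2. SDP relaxation and rounding of (CGBP)

Replacing $xx^T$ by a positive semidefinite $n\times n$ matrix gives

$$
\text{(SDP)}\qquad
\begin{array}{ll}
\text{Maximize} & \dfrac12\displaystyle\sum_{i<j}w_{ij}(1+X_{ij})\\
\text{subject to} & e^TXe=0,\quad X_{ii}=1\ \ (1\le i\le n),\quad X\succeq0 .
\end{array}
$$

Its value is at least that of (CGBP). Since $X\succeq0$, the constraint $e^TXe=0$ implies $Xe=0$. The algorithm has three steps.

1. **SDP solving:** Compute an optimal solution $X$ of (SDP).

2. **Centering:** With $\theta=\sqrt3/2$, draw $u\sim N(0,\theta X+(1-\theta)I)$ and put
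$$
\hat x=\operatorname{sign}(u),\qquad m=\frac{e^T\hat x}{n},\qquad y=\frac{\hat x-me}{1+|m|}.
$$
Accept $y$ with probability $(1+|m|)^2/4$. Otherwise repeat this step independently.

3. **Final rounding:** Draw independent signs $z_i\in\{-1,1\}$ with means $y_i$. Among the entries of $z$ that have the majority sign, flip a uniformly random set of $|e^Tz|/2$. Output the set $S$ of nodes whose sign is now $+1$. □

The acceptance probability lies in $[1/4,1]$, so Step 2 takes at most four trials on average. It returns $y\in[-1,1]^n$ with $e^Ty=0$, and Step 3 always returns exactly $n/2$ nodes.

Step 3 is standard. It consists of independent rounding (Raghavan and Thompson, 1987) followed by the random correction used, for example, by Austrin et al. (2016). It loses very little.

**LEMMA 1.** *Let Step 3 be applied to any fixed $y\in[-1,1]^n$ with $e^Ty=0$. Then for $i\ne j$,*

$$
\Pr[i,j\in S]\ge\frac{(1+y_i)(1+y_j)}4-\frac2{\sqrt n},\qquad
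\Pr[i,j\in V\setminus S]\ge\frac{(1-y_i)(1-y_j)}4-\frac2{\sqrt n}.
$$

*Proof.* The first terms on the right are the exact probabilities before the flips. The sum $e^Tz$ has mean 0 and variance at most $n$, so $\mathrm E|e^Tz|\le\sqrt n$. The majority contains at least $n/2$ entries, so given $z$, each entry is flipped with probability at most $|e^Tz|/n$. Hence the probability that $i$ or $j$ is flipped is at most $2/\sqrt n$. □

## 3. Analysis of the rounding of (CGBP)

The choice of $\theta$ makes the correlations of $\hat x$ nearly linear in $X$.

**LEMMA 2.** *Let*

$$
h(t)=\frac2\pi\arcsin\Big(\frac{\sqrt3}{2}\,t\Big)-\frac{16}{25}\,t .
$$

*Then $\varepsilon:=\max_{|t|\le1}|h(t)|<1/25$.*

*Proof.* Since $h$ is odd, we may assume $0\le t\le1$. On this interval $h$ is convex, so $h(t)\le\max\{h(0),h(1)\}=2/75$. For the lower bound, $\arcsin r\ge r+r^3/6$ on $[0,1]$ and $\sqrt3/\pi>11/20$ give

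$$
h(t)\ge\frac{11}{20}\Big(t+\frac{t^3}{8}\Big)-\frac{16}{25}\,t=\frac{11}{160}\,t^3-\frac9{100}\,t .
$$

On $t\ge0$ this cubic is smallest at $t_0=\sqrt{24/55}<2/3$, where its value is $-3t_0/50>-1/25$. □

The next lemma is the main estimate for both problems.

**LEMMA 3.** *Let $n$ be sufficiently large and let $X$ be any feasible solution of (SDP). The vector $y$ accepted in Step 2 satisfies $\mathrm E[y]=0$ and*

$$
\mathrm E[1+y_iy_j]\ge\frac{25}{36}\,(1+X_{ij})\qquad(i\ne j).
$$

*Proof.* Replacing $u$ by $-u$ negates $y$ and preserves the acceptance probability. Thus $\mathrm E[y]=0$.

Let $\mathrm E_0$ denote expectation over a single trial, before the acceptance test. The accepted vector has the law of a single trial conditioned on acceptance, so

$$
\mathrm E[1-y_iy_j]=\frac{\mathrm E_0\big[(1+|m|)^2(1-y_iy_j)\big]}{\mathrm E_0\big[(1+|m|)^2\big]}. \tag{2}
$$

By (1) and Lemma 2,

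$$
\Big|\mathrm E_0[\hat x_i\hat x_j]-\frac{16}{25}X_{ij}\Big|\le\varepsilon\qquad(i\ne j). \tag{3}
$$

For $i=j$ the left side is $9/25$. Since $Xe=0$, we get for every $i$

$$
\mathrm E_0[\hat x_im]=\frac1n\sum_{k=1}^n\Big(\mathrm E_0[\hat x_i\hat x_k]-\frac{16}{25}X_{ik}\Big)\le\varepsilon+\frac1n\le\frac1{25}, \tag{4}
$$

where the last step uses that $n$ is large. Averaging (4) over $i$ gives $\mathrm E_0[m^2]\le1/25$, and therefore $s:=\mathrm E_0|m|\le1/5$.

The definition of $y$ gives the identity

$$
(1+|m|)^2(1-y_iy_j)=1-\hat x_i\hat x_j+\hat x_im+\hat x_jm+2|m| .
$$

By (3) and (4), the numerator in (2) is thus at most

$$
1-\frac{16}{25}X_{ij}+\frac3{25}+2s=\frac{12}{25}+2s+\frac{16}{25}(1-X_{ij}).
$$

The denominator is at least $(1+s)^2\ge1$. Hence

$$
\mathrm E[1-y_iy_j]\le\frac{12/25+2s}{(1+s)^2}+\frac{16}{25}(1-X_{ij}).
$$

The first term has derivative $2(13/25-s)/(1+s)^3>0$ on $[0,1/5]$, so it is at most its value $11/18$ at $s=1/5$. As $16/25<25/36$, we conclude that

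$$
\mathrm E[1+y_iy_j]\ge2-\frac{11}{18}-\frac{25}{36}(1-X_{ij})=\frac{25}{36}(1+X_{ij}). \qquad\square
$$

It remains to absorb the additive error of Lemma 1. Put $W=\sum_{i<j}w_{ij}$. For $n\ge4$, a uniformly random set $T$ of $n/2$ nodes satisfies

$$
\mathrm E[w(T)]=\mathrm E[w(V\setminus T)]=\frac{n-2}{4(n-1)}\,W\ge\frac W6 . \tag{5}
$$

**THEOREM 1.** *Let the weights be non-negative, let $n$ be even and sufficiently large, and let $w^*$ be the optimal value of (CGBP). The algorithm of Section 2 returns a set $S$ of $n/2$ nodes with*

$$
\mathrm E[w(S)+w(V\setminus S)]\ge\Big(\frac{25}{36}-\frac{12}{\sqrt n}\Big)w^*\ge0.694\,w^* .
$$

*Proof.* Add the two inequalities of Lemma 1 and apply Lemma 3. Distinct nodes $i$ and $j$ lie on the same side with probability at least

$$
\frac{\mathrm E[1+y_iy_j]}2-\frac4{\sqrt n}\ge\frac{25}{36}\cdot\frac{1+X_{ij}}2-\frac4{\sqrt n}.
$$

Multiply by $w_{ij}$ and sum. The value of (SDP) is at least $w^*$, and $W\le3w^*$ by (5). □

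## 4. SDP relaxation and rounding of (DSP)

For (DSP), the matrix has an extra row and column, with index 0, which represent the linear terms:

$$
\text{(DSDP)}\qquad
\begin{array}{ll}
\text{Maximize} & \dfrac14\displaystyle\sum_{1\le i<j\le n}w_{ij}(1+X_{0i}+X_{0j}+X_{ij})\\
\text{subject to} & \displaystyle\sum_{i,j=1}^nX_{ij}=0,\quad X_{ii}=1\ \ (0\le i\le n),\quad X\succeq0 .
\end{array}
$$

Taking $X=(1;x)(1;x)^T$ shows that its value is at least that of (DSP).

A feasible $X$ offers two balanced fractional vectors. Its submatrix on the indices $1,\dots,n$ is feasible for (SDP), so the centering step gives one. The other is $(X_{01},\dots,X_{0n})\in[-1,1]^n$. Indeed, $X\succeq0$ and $(0;e)^TX(0;e)=0$ imply $X(0;e)=0$, and in particular $\sum_{j=1}^nX_{0j}=0$. (Thus this equation, which Ye and Zhang add in their strengthened relaxation, already holds.) The algorithm chooses between the two vectors at random.

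1. **SDP solving:** Compute an optimal solution $X$ of (DSDP).

2. **Coin toss:** With probability $1/2$, put $y=(X_{01},\dots,X_{0n})$. Otherwise obtain $y$ by applying Step 2 of Section 2 to $(X_{ij})_{i,j=1}^n$.

3. **Final rounding:** Apply Step 3 of Section 2 to $y$, and output $S$. □

Averaging two roundings whose weaknesses offset each other is a familiar idea; see the MAX-SAT algorithm of Goemans and Williamson (1994). The entries $X_{0i}$ also serve as the means of the rounded signs in Raghavendra and Tan (2012).

## 5. Analysis of the rounding of (DSP)

One inequality links the two outcomes of the coin toss. It is classical, being implicit in Euler's formula for the area of a spherical triangle in terms of its sides (Euler, 1797; see also Eriksson, 1990).

**LEMMA 4.** *If*

$$
M=\begin{pmatrix}1&a&b\\a&1&c\\b&c&1\end{pmatrix}\succeq0,
$$

*then $2(1+a)(1+b)(1+c)\ge(1+a+b+c)^2$.*

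*Proof.* The left side minus the right side is $1+2abc-a^2-b^2-c^2=\det M\ge0$. □

We can now prove the main result.

**THEOREM 2.** *Let the weights be non-negative, let $n$ be even and sufficiently large, and let $w^*$ be the optimal value of (DSP). The algorithm of Section 4 returns a set $S$ of $n/2$ nodes with*

$$
\mathrm E[w(S)]\ge\Big(\frac5{6\sqrt2}-\frac{12}{\sqrt n}\Big)w^*\ge0.589\,w^* .
$$

*Proof.* Fix distinct nodes $i,j$, and put $a=X_{0i}$, $b=X_{0j}$ and $c=X_{ij}$. For the first outcome of the coin, $(1+y_i)(1+y_j)$ equals $(1+a)(1+b)$. For the second, Lemma 3 shows that its expectation is $\mathrm E[1+y_iy_j]\ge\frac{25}{36}(1+c)$. We apply Lemma 1, the arithmetic–geometric mean inequality, and Lemma 4, in this order:

$$
\begin{aligned}
\Pr[i,j\in S]+\frac2{\sqrt n}
&\ge\frac18\Big((1+a)(1+b)+\frac{25}{36}(1+c)\Big)\\
&\ge\frac14\cdot\frac56\sqrt{(1+a)(1+b)(1+c)}\\
&\ge\frac5{6\sqrt2}\cdot\frac{1+a+b+c}{4}.
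\end{aligned}
$$

Multiply by $w_{ij}$ and sum. The value of (DSDP) is at least $w^*$, and $W\le6w^*$ by (5). □

**REMARK.** The usual variants of both theorems follow at once.

- *High probability.* The output value never exceeds $w^*$. If its mean is at least $\rho w^*$ and $0<\eta<\rho$, it is therefore at least $(\rho-\eta)w^*$ with probability at least $\eta$. Taking $\eta=0.003$, the best of $k$ independent runs attains the ratios 0.586 and 0.602 with probability at least $1-0.997^k$.
- *Running time.* The bounds for a single edge use only the feasibility of $X$, so a feasible solution within $W/n$ of the SDP optimum costs only $O(1/n)$ in the ratio. Stopping the centering step after $n$ rejections, with $y=0$, changes each probability by at most $(3/4)^n$ and bounds the number of trials in the worst case.
- *Small graphs.* Our error term is $O(1/\sqrt n)$, whereas that of Ye and Zhang is $O(1/n)$. This affects only the constant threshold on $n$. Graphs below the threshold can be solved by enumeration, so the ratios 0.589 and 0.694 are attainable in polynomial time for every even $n$.

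## References

Austrin, P., Benabbas, S. and Georgiou, K. (2016), Better balance by being biased: a 0.8776-approximation for Max Bisection. *ACM Transactions on Algorithms* 13, Article 2. arXiv:1205.0458.

Eriksson, F. (1990), On the measure of solid angles. *Mathematics Magazine* 63, 184–187.

Euler, L. (1797), Variae speculationes super area triangulorum sphaericorum. *Nova Acta Academiae Scientiarum Imperialis Petropolitanae* 10, 47–62.

Frieze, A. and Jerrum, M. (1997), Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica* 18, 67–81.

Goemans, M.X. and Williamson, D.P. (1994), New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics* 7, 656–666.

Goemans, M.X. and Williamson, D.P. (1995), Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42, 1115–1145.

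Halperin, E. and Zwick, U. (2002), A unified framework for obtaining improved approximation algorithms for maximum graph bisection problems. *Random Structures and Algorithms* 20, 382–402.

Jäger, G. and Srivastav, A. (2005), Improved approximation algorithms for maximum graph partitioning problems. *Journal of Combinatorial Optimization* 10, 133–167.

Nesterov, Y.E. (1998), Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* 9, 141–160.

Raghavan, P. and Thompson, C.D. (1987), Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 365–374.

Raghavendra, P. and Tan, N. (2012), Approximating CSPs with global cardinality constraints using SDP hierarchies. *23rd SODA*, 373–387. arXiv:1110.1064.

Wu, C., Du, D. and Xu, D. (2015), An improved semidefinite programming hierarchies rounding approximation algorithm for maximum graph bisection problems. *Journal of Combinatorial Optimization* 29, 53–66.

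Ye, Y. (2001), A .699-approximation algorithm for Max-Bisection. *Mathematical Programming* 90, 101–111.

Ye, Y. and Zhang, J. (2003), Approximation of Dense-$n/2$-Subgraph and the complement of Min-Bisection. *Journal of Global Optimization* 25, 55–73.

Zwick, U. (1999), Outward rotations: a tool for rounding solutions of semidefinite programming relaxations, with applications to MAX CUT and other problems. *31st STOC*, 679–687.
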